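# Szegő's condition and efficient identification of nominal models by stable splines

Claude

*Autonomous unpublished manuscript*

**Abstract—** The stable spline estimator was introduced with the suggestion that low-order nominal models be obtained by projecting it, rather than by prefiltering the data. We determine for which inputs this can work at the parametric rate. The setting is discrete time, with white Gaussian output noise and an input whose sample covariances converge at a polynomial rate. The nominal model is a nondegenerate best approximation in a time-weighted or analytically frequency-weighted $\ell^2$ norm. For an exponentially stable system, it can be estimated locally uniformly at rate $n^{-1/2}$ if and only if the logarithm of the input spectral density is integrable. Under this condition, the projected estimate attains the local minimax covariance and its credible balls have asymptotically exact coverage. This is proved for fixed hyperparameters when the system decays at least as fast as the prior. It is also proved for marginal likelihood tuning when the system is nonzero, rational, and no slower than the tuning range allows. For the unweighted criterion in open loop, consistent prefiltering has larger asymptotic variance unless the spectral density is constant, and unbounded variance if its reciprocal is not integrable. The D-optimal input for this criterion is found in closed form.

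**Index Terms—** linear system identification; stable spline kernel; undermodeling; model reduction; empirical Bayes; asymptotic efficiency; input design

## I. INTRODUCTION

This paper concerns the estimation of a low-order nominal model of a stable linear system whose order is unknown and possibly infinite. If the low-order model is fitted directly, its limit depends on the input spectrum. The classical remedy is to prefilter the data [3], [4]. De Nicolao and Pillonetto [1], [2] proposed instead to put the stable spline prior on the whole impulse response, tune it by marginal likelihood, and project the posterior mean onto the nominal class. They showed that the projection is optimal on average under the prior. In simulations they found it insensitive to the input. This leaves open which inputs allow an accurate nominal model, whether the tuned procedure is optimal for a fixed system, and whether its posterior correctly quantifies the error.

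Reducing a high-order estimate is an older idea [5], [6]. Tjärnström and Ljung [7] showed for FIR systems that it can have smaller variance than direct fitting. Hjalmarsson and Mårtensson [8] expressed asymptotic variances in parametric models as norms of projections. The spectral factor of the input appears in their high-order formulas for nonminimum phase zeros [9]. Sims [10] stressed that the input spectrum determines which features of an infinite impulse response can be learned. For kernel methods, the asymptotic theory of tuning in [11], [12] concerns FIR models of fixed length, and [13] gives rates for the whole impulse response. Error bounds with tuned hyperparameters can be unreliable [14]. In statistics, the property we seek is the plug-in property of [15]. Related results for linear functionals of Gaussian posteriors are in [16].

Our answer is a dichotomy. Let $\Phi$ be the input spectral density, and adopt the assumptions of Section II.

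- If $\int\log\Phi=-\infty$, no method estimates the nominal model locally uniformly at rate $n^{-1/2}$. In open loop, every method misses this rate at almost every system drawn from the prior. This can happen with inputs that are persistently exciting of every order.
- If $\int\log\Phi>-\infty$, the projected stable spline estimate is efficient and its posterior is asymptotically correct, for the systems and hyperparameters of Theorem 7. These include nonzero rational systems with tuned hyperparameters, provided the tuning range reaches their decay rate. The spectrum may have zeros and lines and need not be smooth. Feedback is allowed.

For the unweighted criterion in open loop, prefiltering needs the stronger condition $\int 1/\Phi<\infty$. The two conditions are those that govern prediction and interpolation of a stationary sequence in the theory of Szegő and Kolmogorov. To our knowledge, neither the dichotomy nor the efficiency of the tuned projection was known.

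Section II fixes the setting. Section III gives the information bound and the impossibility results, and Section IV proves efficiency. Prefiltering and input design are treated in Section V, and examples in Section VI.

## II. PRELIMINARIES

Sequences $g=(g_k)_{k\ge1}$ are real, with transfer function $G(z)=\sum g_kz^k$. Here $z$ is the delay, and a mode $\rho^k$ is said to have pole $\rho$. The unit sequences are $e_k$, truncations are $g^{\le N}$ and $g^{>N}$, and FIR means finitely supported. An integral with no stated measure is over the unit circle, with respect to $d\omega/2\pi$. The Poisson kernel is $\mathcal P_\rho=(1-|\rho|^2)/|e^{i\omega}-\rho|^2$. Positive constants $c,C$ may change from line to line.

### A. Measurements and input

For $f\in\ell^1$ the measurements are
$$y_t=(f*u)_t+v_t,\qquad (f*u)_t=\sum_{k\ge1}f_ku_{t-k},\qquad t=1,\dots,n. \tag{1}$$
Each $v_t$ is $N(0,\sigma^2)$, independent of earlier inputs and noises, and $\sigma>0$ is unknown. The input is known, including its values before the experiment, which may be zero. It is generated by a causal, possibly random, rule that does not depend on $f$. In *open loop* the rule ignores the outputs. The law of the data is $\mathbb P_f$. Put
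$$\langle g,h\rangle_n=\frac1n\sum_{t=1}^n(g*u)_t(h*u)_t,\qquad \zeta(g)=\frac1{\sqrt n}\sum_{t=1}^n(g*u)_tv_t .$$

**Assumption 1:** We have $\sup_t\mathbb Eu_t^2<\infty$. There are $\kappa>0$ and a finite symmetric positive measure $\mu\neq0$ on the circle such that, with $\langle g,h\rangle_\mu=\int G\bar H\,d\mu$,
$$\mathbb E\,|\langle e_j,e_k\rangle_n-\langle e_j,e_k\rangle_\mu|\le C(j+k)\,n^{-\kappa}\quad\text{for all }j,k,n .$$

This is assumed throughout. It holds for periodic inputs, ARMA inputs with i.i.d. innovations of finite fourth moment, and stationary Gaussian inputs with square integrable spectral density.

Write $d\mu=\Phi\,d\omega/2\pi+d\mu_s$ with $\mu_s$ singular. *Szegő's condition* is
$$\int\log\Phi>-\infty. \tag{S}$$
Under (S), let $D\in H^2$ be the outer function with $|D|^2=\Phi$ and $D(0)>0$. It has no zeros in the open disc, and $\log|D(\rho)|^2=\int\mathcal P_\rho\log\Phi$. The closure of the polynomials in $L^2(\mu)$ is then $D^{-1}H^2\oplus L^2(\mu_s)$ [17, Ch. 2].

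For a fixed FIR sequence $p$, the martingale $\zeta(p)$ has conditionally Gaussian increments. It can therefore be represented as a Brownian motion at the time $\sigma^2\|p\|_n^2$, which converges in probability. Hence
$$\zeta(p)\Rightarrow N(0,\sigma^2\|p\|_\mu^2). \tag{2}$$

### B. Nominal models and other design quantities

A *design quantity* is a twice continuously differentiable map $T$ from a neighborhood of $f$ in $\ell^1$ to a Euclidean space. Each component of its gradient is a bounded sequence $\Lambda$, acting by $\Lambda(g)=\sum\Lambda_kg_k$. The gradient is *fading* if its components decay exponentially.

The main example is the nominal model. Let $h_\theta$ have transfer function
$$H_\theta(z)=\frac{b_1z+\dots+b_mz^m}{A(z)},\qquad A(z)=\prod_{i=1}^m(1-\rho_iz),$$
where $\theta$ collects the $2m$ real coefficients and ranges over a compact set of stable models. Let
$$J(\theta,g)=\langle g-h_\theta,W(g-h_\theta)\rangle_{\ell^2}.$$
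Here $W$ is either multiplication by a bounded, strictly positive time weight, as in [1, Prop. 3], or the Toeplitz operator of a nonzero, nonnegative, even, real-analytic frequency weight. Whenever nominal models are discussed, we assume the following.

**Assumption 2:** $J(\cdot,f)$ has a unique minimizer $\theta(f)$. It is an interior point, and the Hessian $2\Gamma$ there is positive definite.

This assumption holds on an open subset of $\ell^1$. By the implicit function theorem, the nominal model $\theta(g)$ and its squared bias error $J(\theta(g),g)$ are design quantities. Their gradients at $f$ are
$$\Gamma^{-1}W\nabla h_{\theta(f)}\qquad\text{and}\qquad 2W(f-h_{\theta(f)}).$$
The first is fading, and it is nonzero because $W$ is injective. The second is fading if $f$ decays exponentially, and nonzero under undermodeling.

### C. The stable spline estimator

The prior is centered Gaussian with covariance $\lambda^2K_\beta$, where
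$$K_\beta(j,k)=\tfrac12e^{-\beta(j+k+\max(j,k))}-\tfrac16e^{-3\beta\max(j,k)}.$$
This is the sampled kernel of [1]. We omit the free exponential term and the delay parameter used there. With $\gamma=\sigma^2/\lambda^2$, the posterior mean $\hat f$ minimizes
$$R(g)=\sum_t\big(y_t-(g*u)_t\big)^2+\gamma\|g\|_{K_\beta}^2$$
over the reproducing kernel Hilbert space (RKHS).

Given $(\beta,\gamma)$, the marginal likelihood is maximized by $\hat\sigma^2=R(\hat f)/n$. We use this value in the posterior. Let $U=(u_{t-k})$ be the regression operator. The *tuned* hyperparameters maximize the marginal likelihood, that is, they minimize
$$n\log R(\hat f)+\mathcal D,\qquad \mathcal D=\log\det(I+UK_\beta U^{\mathsf T}/\gamma), \tag{3}$$
over the box $\beta\in[\beta_-,\beta_+]$, $\gamma\in[n^{-c_0},n]$. The constants $0<\beta_-\le\beta_+$ and $c_0>0$ are arbitrary. The prior decays at rate $a=3\beta/2$, and we set $a_\pm=3\beta_\pm/2$. The estimate of $T(f)$ is $T(\hat f)$.

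## III. WHICH INPUTS DETERMINE A NOMINAL MODEL

For a scalar gradient $\Lambda$ define
$$V(\Lambda)=\sup\{\Lambda(p)^2:\ p\text{ FIR},\ \|p\|_\mu\le1\}.$$
If this is finite, then $\Lambda(g)=\langle\psi,g\rangle_\mu$ for all $g\in\ell^1$, with a unique $\psi$ in the $L^2(\mu)$-closure of the FIR sequences. For a vector gradient, $V$ denotes the Gram matrix of the representers $\psi$ of its components. Let $B$ be the backward shift, $(Bg)_k=g_{k+1}$.

**Theorem 3:** Let $\Lambda\ne0$ be fading. Then $V(\Lambda)<\infty$ if and only if (S) holds. In that case, writing $1/D=\sum_{j\ge0}\pi_jz^j$,
$$V(\Lambda)=\|\tilde\Lambda\|_{\ell^2}^2,\qquad \tilde\Lambda=\sum_{j\ge0}\pi_jB^j\Lambda. \tag{4}$$

Thus an input gives a finite bound either for all nonzero fading gradients or for none. The singular part of the spectrum does not affect the bound.

*Proof:* Assume (S). The $\pi_j$ grow subexponentially, so $\tilde\Lambda$ is fading. Writing $P=(PD)/D$ gives $\Lambda(p)=\sum_k\tilde\Lambda_k(PD)_k$. Define $\psi=D^{-1}\sum\tilde\Lambda_kz^k$ Lebesgue-a.e. and $\psi=0$ $\mu_s$-a.e. This function represents $\Lambda$, and it lies in the required closure by the description in Section II-A. Its squared norm is (4).

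Conversely, let $V(\Lambda)<\infty$, so that $\int z^k\bar\psi\,d\mu=\Lambda_k$ for $k\ge1$. The function $\Lambda_-(z)=\sum\Lambda_kz^{-k}$ is analytic in $|z|>r$ for some $r<1$. The measure $\bar\psi\,d\mu-\Lambda_-\,d\omega/2\pi$ annihilates $z^k$ for all $k\ge1$. By the F. and M. Riesz theorem it has a density $G\in H^1$. Thus $\bar\psi\Phi=E$ a.e., where $E=\Lambda_-+G$.

The function $E$ is analytic in $r<|z|<1$, and its Laurent series is nonzero. The functions $E_s(\omega)=E(se^{i\omega})$ converge to $E$ in $L^1$ and a.e. as $s\uparrow1$. We use a classical argument for Hardy spaces of an annulus. The mean $\int\log|E_s|$ is finite and convex in $\log s$, so it is bounded below as $s\uparrow1$. Fatou's lemma applied to $|E_s|-\log|E_s|\ge0$ gives $\int\log|E|>-\infty$. Finally,
$$\log\Phi=2\log|E|-\log(|\psi|^2\Phi)\ge2\log|E|-|\psi|^2\Phi,$$
and the right side is integrable. ∎

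For FIR $p$, write $f_{n,p}=f+p/\sqrt n$. We say that $T$ is *locally $\sqrt n$-estimable* at $f$ if some estimators $T_n$ satisfy
$$\lim_{x\to\infty}\ \sup_p\ \limsup_n\ \mathbb P_{f_{n,p}}\big(\sqrt n\,|T_n-T(f_{n,p})|>x\big)=0 .$$

**Theorem 4:** Let $T$ be a design quantity.

(i) Suppose (S) holds and $V$ is finite. For all estimators $T_n$ and every nonnegative continuous loss $l$ with convex symmetric sublevel sets,
$$\sup_{\mathcal I}\liminf_n\max_{p\in\mathcal I}\mathbb E_{f_{n,p}}\,l\big(\sqrt n(T_n-T(f_{n,p}))\big)\ge\int l\,dN(0,\sigma^2V),$$
where $\mathcal I$ ranges over finite sets of FIR sequences.

(ii) Suppose (S) fails and the gradient at $f$ is fading and nonzero. Then $T$ is not locally $\sqrt n$-estimable at $f$.

(iii) Suppose (S) fails and the experiment is in open loop. Let $T$ have a nonzero fading gradient throughout an open set $\mathcal U\subset\ell^1$, and let $\Pi$ be any stable spline prior. For all estimators $T_n$, the set of $f\in\mathcal U$ at which $T_n-T(f)=O_p(n^{-1/2})$ is $\Pi$-null.

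*Proof:* The input rule cancels in the likelihood ratio, so
$$\log\frac{d\mathbb P_{f_{n,p}}}{d\mathbb P_f}=\frac{\zeta(p)-\frac12\|p\|_n^2}{\sigma^2}. \tag{5}$$
By (2), the model is locally asymptotically normal with information $\|p\|_\mu^2/\sigma^2$. Part (i) is then the local asymptotic minimax theorem [18, Thm. 3.11.5].

For (ii), fix $x$ and let $s_n(g)=\mathbb P_g(\sqrt n|T_n-T(g)|\le x)$. By Theorem 3 there is an FIR $p$ with rational entries such that $\|p\|_\mu<\sigma/2$ and $|\Lambda(p)|>2x$. By (2) and (5), the total variation distance between $\mathbb P_f$ and $\mathbb P_{f_{n,p}}$ converges to that between $N(0,1)$ and $N(\|p\|_\mu/\sigma,1)$, which is less than $1/4$. The events defining $s_n(f)$ and $s_n(f_{n,p})$ are eventually disjoint. Hence
$$\limsup_n\,[s_n(f)+s_n(f_{n,p})]\le5/4, \tag{6}$$
which proves (ii).

If (iii) fails, there are $x$ and $n_0$ for which the set
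$$\mathcal G=\{f\in\mathcal U: s_n(f)\ge3/4\text{ for all }n\ge n_0\}$$
has positive measure. FIR sequences belong to the Cameron–Martin space of $\Pi$, by (7) below. Shifts in such directions are continuous in measure, so
$$\Pi\big(\mathcal G\setminus(\mathcal G-p/\sqrt n)\big)\to0 .$$
By Fatou's lemma, almost every $f\in\mathcal G$ has the following property: for every FIR $p$ with rational entries, $f_{n,p}\in\mathcal G$ for infinitely many $n$. This contradicts (6). ∎

## IV. EFFICIENCY OF THE PROJECTED STABLE SPLINE ESTIMATE

### A. Main result

**Definition 5:** A sequence $f$ *decays regularly at rate* $\alpha$ if $f_k=k^je^{-\alpha k}\xi_k$, where $j\ge0$, $\xi$ is bounded, and $\liminf_k\max_{0\le i<L}|\xi_{k+i}|>0$ for some $L$.

Every stable rational system is FIR or decays regularly, with $e^{-\alpha}$ the largest modulus of its poles. Indeed, partial fractions give $\xi_k=\sum_{l=1}^L d_le^{i\omega_lk}+o(1)$ with distinct frequencies and nonzero $d_l$. The lower bound follows from invertibility of the Vandermonde matrix.

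**Definition 6:** The stable spline procedure is *efficient and calibrated* for $T$ at $f$ if the following hold.

1. For every FIR $p$, including $p=0$, we have $\sqrt n\,(T(\hat f)-T(f_{n,p}))\Rightarrow N(0,\sigma^2V)$ under $\mathbb P_{f_{n,p}}$.
2. With $g$ drawn from the posterior, the law of $\sqrt n\,(T(g)-T(\hat f))$ converges weakly to $N(0,\sigma^2V)$ in $\mathbb P_f$-probability.

By the first property, the bound of Theorem 4(i) is attained for bounded losses. If $V\ne0$, the two properties together give asymptotically exact coverage for credible balls centered at $T(\hat f)$.

**Theorem 7:** Assume (S), and let $T$ be a design quantity with finite $V$. In particular, $T$ may have any fading gradient. The stable spline procedure is efficient and calibrated in each of the following cases.

(a) The hyperparameters $\beta,\gamma$ are fixed, and $|f_k|\le Ce^{-3\beta k/2}$.

(b) The hyperparameters are tuned, and $f\ne0$ is FIR or decays regularly at a rate $\alpha\ge a_-$. This includes every nonzero rational system with poles in $|\rho|\le e^{-a_-}$.

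(c) The hyperparameters are tuned, $f\ne0$, $|f_k|\le Ce^{-a_-k}$, the gradient is fading, and $\mu$ has a strictly positive real-analytic density.

The estimate $\hat f$ does not depend on $T$, so one fit serves every nominal order and weight. Theorems 4(ii) and 7(a) give the announced characterization.

**Corollary 8:** Let $f$ decay exponentially and satisfy Assumption 2. Its nominal model is locally $\sqrt n$-estimable if and only if (S) holds.

The rest of this section proves Theorem 7. The difficulty is that (S) gives neither a uniform lower bound on the eigenvalues of the input covariance nor a rate for approximating $\psi$. No logarithmic factor can therefore be lost. We show that the bias and noise remainders come from a bounded window of lags, around the lag where the prior variance meets the noise level.

### B. Estimates for the kernel and the input

With $r=e^{-\beta/2}$, the kernel has the factorization (see also [19])
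$$K_\beta(j,k)=e^{-a(j+k)}Z_{jk},\qquad Z_{jk}=\tfrac12r^{|j-k|}-\tfrac16r^{3|j-k|}.$$
The symbol of $Z$ is $(3\mathcal P_r-\mathcal P_{r^3})/6$. Moreover,
$$\mathcal P_{r^3}/\mathcal P_r\le\frac{1+r+r^2}{1-r+r^2}<3 .$$
Hence $cI\le Z\le CI$ uniformly on $[\beta_-,\beta_+]$.

We parametrize the box by $\eta=(a,N)$, where $e^{2aN}=n/\gamma$, and put
$$\|g\|_\eta^2=\frac\gamma n\|g\|_{K_\beta}^2\asymp\sum_ke^{2a(k-N)}g_k^2,\qquad [g]_\eta^2=\|g\|_\mu^2+\|g\|_\eta^2 . \tag{7}$$
In case (a), we choose the box to contain the fixed values for large $n$.

Fix $a_0\in(0,a_-)$ and let $M=\lceil(1+c_0)\log n/a_0\rceil$. Define the reference norm
$$[g]_0^2=\|g\|_\mu^2+\sum_ke^{2a_0(k-M)}g_k^2 .$$
On the box, $0\le N\le M/2$ and $[g]_0\le C[g]_\eta$. In all three cases of the theorem,
$$\sum_ke^{2a_0(k-M)}f_k^2\le Cn^{-2}. \tag{8}$$

Let $\phi_1,\phi_2,\dots$ be the Gram–Schmidt orthonormalization of $e_1,e_2,\dots$ in $\langle\cdot,\cdot\rangle_\mu$. Constants below do not depend on $n$ or $\eta$.

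**Lemma 9:** For every $r\in[e^{-a_0},1)$,
$$|g_k|\le C_r\,r^{k-N}[g]_\eta,\qquad |g_k|\le C_r\,r^{k-M}[g]_0 . \tag{9}$$
In particular, $\|g\|_1\le Cn^{1/10}[g]_0$. Moreover,
$$\|\phi_k\|_\eta\le Ce^{a(k-N)},\qquad |\langle g,\phi_k\rangle_\mu|\le Ce^{a(N-k)}\|g\|_\eta, \tag{10}$$
and $[p]_0\le C\|p\|_\mu$ whenever $p$ is supported in $\{1,\dots,M\}$.

*Proof:* Let $p$ be supported in $\{1,\dots,i\}$. Since $\|PD\|_{H^2}\le\|p\|_\mu$ and $D$ has no zeros, $|P(z)|\le C_r\|p\|_\mu$ on $|z|=r$. The same bound holds for the reversed polynomial $z^iP(1/z)$, which has the same modulus on the unit circle. Cauchy's estimate for the reversed polynomial gives
$$|p_k|\le C_r\,r^{k-i}\|p\|_\mu . \tag{11}$$

For $k>N$, (7) gives $|g_k|\le Ce^{a(N-k)}\|g\|_\eta$. Thus $\|g^{>N}\|_1\le C\|g\|_\eta$, and so $\|g^{\le N}\|_\mu\le C[g]_\eta$. Applying (11) to $g^{\le N}$ proves the first bound in (9). The second has the same proof. Taking $r$ close to one gives the $\ell^1$ bound.

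The first bound in (10) follows from (7) and (11) with $r=e^{-a_0}$. The second holds because $\phi_k$ is orthogonal to $e_1,\dots,e_{k-1}$, so that $|\langle g,\phi_k\rangle_\mu|\le C\sum_{j\ge k}|g_j|$. The last assertion follows from (11) with $r>e^{-a_0}$. ∎

**Lemma 10:** There are random variables $\epsilon_n$ with $\mathbb E\epsilon_n\le Cn^{-\kappa/2}$ such that, simultaneously for all $g,h$ of finite reference norm,
$$|\langle g,h\rangle_n-\langle g,h\rangle_\mu|\le\epsilon_n[g]_0[h]_0,\qquad |\zeta(g)|\le O_p(\sqrt{\log n})\,[g]_0 .$$
Also, $\mathbb E\zeta(\phi_k)^2\le C$ for $k\le M$.

*Proof:* Choose $r$ so close to one that $r^{-2M}\le Cn^{\kappa/2}$. By (9) and Assumption 1 we may take
$$\epsilon_n=C_r^2\,r^{-2M}\sum_{j,k}r^{j+k}\,|\langle e_j,e_k\rangle_n-\langle e_j,e_k\rangle_\mu| .$$
For $k\le M$ it follows that $\mathbb E\zeta(\phi_k)^2=\sigma^2\mathbb E\|\phi_k\|_n^2\le C$. Also $\mathbb E\zeta(e_k)^2\le C$ for all $k$. Expanding $g^{\le M}$ in the $\phi_k$ gives
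$$|\zeta(g)|\le C[g]_0\Big\{\Big(\sum_{k\le M}\zeta(\phi_k)^2\Big)^{1/2}+\sum_{k>M}e^{a_0(M-k)}|\zeta(e_k)|\Big\}.$$
The term in braces is $O_p(\sqrt{\log n})$. ∎

From now on, inequalities are asserted on events whose probability tends to one. One such event is
$$\mathcal E=\{\tfrac12\|p\|_\mu^2\le\|p\|_n^2\le2\|p\|_\mu^2\ \text{ for all $p$ supported in }\{1,\dots,M\}\}.$$

Define $q_\eta(g)=n(\|g-f\|_\mu^2+\|g\|_\eta^2)$ and $Q(\eta)=\min_gq_\eta(g)$. By (8),
$$n[g-f]_0^2\le C(q_\eta(g)+1). \tag{12}$$
We also have the identity
$$R(g)-\sum_tv_t^2=n\|g-f\|_n^2-2\sqrt n\,\zeta(g-f)+n\|g\|_\eta^2 .$$
Hence Lemma 10 gives, uniformly in $g$ and $\eta$,
$$\tfrac12q_\eta(g)-O_p(\log n)\le R(g)-\sum_tv_t^2\le2q_\eta(g)+O_p(\log n). \tag{13}$$

### C. A criterion for data-dependent hyperparameters

**Proposition 11:** Assume (S), (8), and that $V$ is finite. Let $\eta$ be any data-dependent point of the box such that $Q(\eta)=O_p(\log^2n)$ and $N\ge c\log n$ with probability tending to one. Suppose that either

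(i) for every $\varepsilon>0$,
$$\sqrt n\Big(\sum_{k\le N}e^{-(a+\varepsilon)(N-k)}|f_k|+\sum_{k>N}|f_k|\Big)=O_p(1), \tag{14}$$

or (ii) $\Lambda(\phi_k)$ decays exponentially for each component $\Lambda$ of the gradient.

Then the procedure is efficient and calibrated.

*Proof:* Fix a component $\Lambda$ with representer $\psi$. Put $c_k=\Lambda(\phi_k)$ and $\psi_i=\sum_{k\le i}c_k\phi_k$. Then $\sum c_k^2<\infty$. Let $\psi_\eta$ be the element of the RKHS that satisfies
$$\langle\psi_\eta,g\rangle_n+\langle\psi_\eta,g\rangle_\eta=\Lambda(g)\quad\text{for all $g$ in the RKHS}. \tag{15}$$
Set $w(g)=\Lambda(g)-\langle\psi_\eta,g\rangle_n$. The normal equations for $\hat f$, tested against $\psi_\eta$, give
$$\sqrt n\,\Lambda(\hat f-f)=\zeta(\psi_\eta)-\sqrt n\,w(f). \tag{16}$$

*Step 1: the representer.* Let $I=\lfloor N\rfloor$, $\delta=\psi_\eta-\psi_I$, and
$$\tau_i=\sum_ke^{-a_0|k-i|}|c_k| .$$
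Young's inequality gives $\sum\tau_i^2<\infty$. By (10),
$$\|\psi_I\|_\eta\le C\tau_I,\qquad |\langle\psi-\psi_I,\delta\rangle_\mu|\le C\tau_I\|\delta\|_\eta .$$
Using (15) and Lemma 10,
$$(1-C\epsilon_n)[\delta]_\eta^2\le\Lambda(\delta)-\langle\psi_I,\delta\rangle_n-\langle\psi_I,\delta\rangle_\eta\le C(\tau_I+\epsilon_n)[\delta]_\eta .$$
Therefore $[\delta]_\eta+\|\psi_\eta\|_\eta\le C(\tau_I+\epsilon_n)$. In particular $[\psi_\eta]_\eta\le C$, and
$$\|\psi_\eta-\psi\|_\mu+\|\psi_\eta\|_\eta\le C(\tau_I+\epsilon_n)+\Big(\sum_{k>I}c_k^2\Big)^{1/2}=o_p(1). \tag{17}$$

*Step 2: the noise.* Let $d_k=\langle\delta,\phi_k\rangle_\mu$. For $k\le I$, (15) gives
$$d_k=\langle\psi_\eta,\phi_k\rangle_\mu-\langle\psi_\eta,\phi_k\rangle_n-\langle\psi_\eta,\phi_k\rangle_\eta .$$
Use this identity and the first bound in (10) for $k\le I$, and the second bound in (10) for $k>I$. The result is
$$|d_k|\le C\big(\tau_Ie^{-a_0|k-I|}+\epsilon_n\big).$$

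The remainder $\delta-\sum_{k\le M}d_k\phi_k$ equals $\delta^{>M}$ minus its projection onto $\phi_1,\dots,\phi_M$. By Lemma 9, its reference norm is at most
$$C[\delta^{>M}]_0\le Ce^{-a(M-N)}\|\delta\|_\eta\le Cn^{-1/2}.$$
Lemma 10 now gives
$$|\zeta(\delta)|\le C\tau_IY_I+o_p(1),\qquad Y_i=\sum_{k\le M}e^{-a_0|k-i|}|\zeta(\phi_k)| .$$
For every $i_0$,
$$\mathbb E\sup_{i\ge i_0}\tau_i^2Y_i^2\le C\sum_{i\ge i_0}\tau_i^2 .$$
Since $I\to\infty$ in probability, $\zeta(\delta)=o_p(1)$.

It remains to remove the random index from $\zeta(\psi_I)$. For deterministic $p$ supported in $\{1,\dots,M\}$ and real $s$, the variable $\exp(s\zeta(p)-s^2\sigma^2\|p\|_n^2/2)$ has mean one. Thus $\mathbb E[1_{\mathcal E}e^{s\zeta(p)}]\le e^{s^2\sigma^2\|p\|_\mu^2}$, and so $\mathbb E[1_{\mathcal E}\zeta(p)^4]\le C\|p\|_\mu^4$.

We use the maximal inequality [20, Thm. 10.2]. It states that if partial sums $S_i$, with $S_0=0$, satisfy $\mathbb E|S_j-S_i|^4\le(\sum_{i<k\le j}t_k)^2$ for nonnegative numbers $t_k$, then $\mathbb P(\max_i|S_i|\ge x)\le Cx^{-4}(\sum t_k)^2$. It yields
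$$\mathbb P\Big(\mathcal E,\ \max_{i_0\le i\le M}|\zeta(\psi_i-\psi_{i_0})|\ge x\Big)\le Cx^{-4}\Big(\sum_{k>i_0}c_k^2\Big)^2 .$$
Consequently, $\zeta(\psi_\eta)-\zeta(\psi_{i_0})$ tends to zero in probability as $n\to\infty$ and then $i_0\to\infty$. By (2), the variables $\zeta(\psi_\eta)$ for all components and any $\zeta(p)$ are jointly asymptotically normal. The former have limiting covariance $\sigma^2V$, and their limiting covariance with $\zeta(p)$ is $\sigma^2\Lambda(p)$.

*Step 3: the bias.* Lemma 10 gives
$$|w(h)|\le\|\psi-\psi_\eta\|_\mu\|h\|_\mu+C\epsilon_n[h]_0 . \tag{18}$$

Under (ii), the right side of (17) is $O_p(n^{-c})$. Let $g$ attain $Q(\eta)$. Then $w(f)=\langle\psi_\eta,g\rangle_\eta+w(f-g)$. By (12) and (18),
$$\sqrt n\,|w(f)|\le O_p(n^{-c})\,(Q(\eta)+1)^{1/2}=o_p(1).$$

Now assume (i). By (8), (14), (17) and (18), $\sqrt n\,w(f^{>N})=o_p(1)$. For the remaining lags, put $x_k=e^{a(k-N)}(\psi_\eta)_k$. Then $\|x\|_2=o_p(1)$ by (17), and (15) gives
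$$w(e_k)=e^{a(k-N)}(Z^{-1}x)_k .$$

We use the weighting argument of Combes and Thomas [21]. Let $\Omega=\mathrm{diag}(e^{\varepsilon(N-k)_+})$. The entries of $\Omega Z\Omega^{-1}-Z$ are bounded in modulus by $|Z_{jk}|(e^{\varepsilon|j-k|}-1)$. By the Schur test, the norm of this difference tends to zero with $\varepsilon$, uniformly in $\eta$. Since $Z\ge cI$, a small fixed $\varepsilon<a_--a_0$ gives
$$\|\Omega Z^{-1}x\|_2\le C\|\Omega x\|_2 .$$

By (9) with $r=e^{-a_0}$, we have $|(\Omega x)_k|\le Ce^{-(a_--a_0-\varepsilon)(N-k)}$ for $k\le N$. Hence, for each fixed $L$,
$$\|\Omega x\|_2\le e^{\varepsilon L}\|x\|_2+Ce^{-(a_--a_0-\varepsilon)L}.$$
Letting $n\to\infty$ and then $L\to\infty$ shows that $\|\Omega x\|_2=o_p(1)$. It follows that
$$|w(e_k)|\le o_p(1)\,e^{-(a+\varepsilon)(N-k)}\quad\text{uniformly in }k\le N .$$
By (14), $\sqrt n\,w(f^{\le N})=o_p(1)$.

*Step 4: linearization and the posterior.* By (13), $q_\eta(\hat f)=O_p(\log^2n)$ and $\hat\sigma^2\to\sigma^2$ in probability. By (12) and Lemma 9, $\|\hat f-f\|_1=O_p(n^{-1/3})$. The Taylor remainder of $T(\hat f)-T(f)$ is therefore $o_p(n^{-1/2})$. Equation (16) and Steps 2 and 3 prove property 1 of Definition 6 for $p=0$. Le Cam's third lemma and (5) extend it to every $p$.

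Under the posterior, the components $\sqrt n\,\Lambda^i(g-\hat f)$ are centered Gaussian with covariances $\hat\sigma^2\Lambda^i(\psi_\eta^j)$. These converge to $\sigma^2V_{ij}$ by (17). The posterior variance of $g_k$ is
$$\frac{\hat\sigma^2}n\sup\{h_k^2:\|h\|_n^2+\|h\|_\eta^2\le1\}\le\frac{C_r}n\,r^{2(k-N)},$$
by (9) and Lemma 10. Taking $r$ close to one, the posterior mean of $\|g-\hat f\|_1$ is $O_p(n^{-1/3})$. The Taylor remainder is again negligible, which proves property 2. ∎

### D. Tuning by marginal likelihood

**Lemma 12:** Let $\hat\eta=(\hat a,\hat N)$ be tuned. Let $\eta_*=(a_*,N_*)$ be a deterministic point of the box with $Q(\eta_*)=O(\log n)$. Then
$$\frac{Q(\hat\eta)}{2\sigma^2}+\hat a\hat N^2\le a_*N_*^2+O_p(\log n). \tag{19}$$

*Proof:* We first show that, uniformly on the box,
$$\mathcal D(\eta)=aN^2+O_p(\log n). \tag{20}$$
Let $\mathbf G_n=(\langle e_j,e_k\rangle_n)$ and $\Delta=\mathrm{diag}(e^{a(N-k)})$. Since $cI\le Z\le CI$, the value $\mathcal D$ lies between $\log\det(I+c\Delta\mathbf G_n\Delta)$ and $\log\det(I+C\Delta\mathbf G_n\Delta)$. By Hadamard's inequality, the latter is at most
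$$\sum_{k\le N}2a(N-k)+C\sum_{k\le M}\|e_k\|_n^2+C\sum_{k>M}e^{2a_0(M-k)}\|e_k\|_n^2=aN^2+O_p(\log n).$$

For the lower bound, keep only the leading block of size $\lfloor N\rfloor$ and drop the identity. On $\mathcal E$, that block of $\mathbf G_n$ dominates half the corresponding $\mu$-Gram matrix. The $\mu$-distance from $e_k$ to the span of $e_{k+1},e_{k+2},\dots$ is at least $D(0)$, because $P=z^k+O(z^{k+1})$ implies $(PD)_k=D(0)$. The $\mu$-Gram determinant is thus at least $D(0)^{2\lfloor N\rfloor}$. This proves (20).

Let $\hat R$ and $R_*$ be the minima of $R$ at $\hat\eta$ and $\eta_*$. By (13), $R_*/n=\sigma^2+O_p(n^{-1/2})$. Optimality in (3), together with $\mathcal D=O_p(\log^2n)$, gives
$$\hat R\le R_*e^{(\mathcal D(\eta_*)-\mathcal D(\hat\eta))/n}=R_*+\sigma^2\big(\mathcal D(\eta_*)-\mathcal D(\hat\eta)\big)+o_p(1).$$
Inserting (13) and (20) proves (19). ∎

*Proof of Theorem 7:* We check the hypotheses of Proposition 11.

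*Case (a).* Here $N\sim\log n/(2a)$ and $\sqrt n|f_k|\le Ce^{a(N-k)}$. This gives (14) and $Q(\eta)\le q_\eta(f^{\le N})=O(\log n)$.

*Bounds common to (b) and (c).* In both cases, $|f_k|\le Ck^je^{-a_*k}$ for some $j\ge0$ and $a_*\in[a_-,a_+]$. Let $N_*\sim\log n/(2a_*)$ solve
$$\sqrt n\,N_*^je^{-a_*N_*}=1 .$$
The point $\eta_*=(a_*,N_*)$ has $\gamma=N_*^{-2j}$, so it lies in the box for large $n$. Truncating $f$ at $N_*$ shows that $Q(\eta_*)=O(\log n)$. By (19), $Q(\hat\eta)=O_p(\log^2n)$.

Let $g$ attain $Q(\hat\eta)$. By (12) and Lemma 9,
$$\|g-f\|_1=o_p(n^{-3/8}). \tag{21}$$
Choose $k_0$ with $f_{k_0}\ne0$. By (7), $Q(\hat\eta)\ge c\hat\gamma g_{k_0}^2$. Hence $\hat\gamma=O_p(\log^2n)$, and so $\hat N\ge c\log n$ with probability tending to one.

*Case (c).* Now $1/D$ is analytic in a neighborhood of the closed disc. The representer found in the proof of Theorem 3 has exponentially decaying Taylor coefficients. Its inner products with $\phi_k$ therefore decay exponentially, so condition (ii) holds.

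*Case (b), with $f$ FIR or $\alpha>a_+$.* We have $|f_k|\le Ce^{-\alpha'k}$ for some $\alpha'>a_+$. Since $\sqrt n=\sqrt{\hat\gamma}\,e^{\hat a\hat N}$, the left side of (14) is at most
$$C\sqrt{\hat\gamma}\,(\hat N+1)\,e^{-\min(\varepsilon,\alpha'-a_+)\hat N}=o_p(1).$$

*Case (b), with $\alpha\in[a_-,a_+]$.* Take $a_*=\alpha$, and take $j$ as in Definition 5. Introduce the affine function
$$b(x)=\hat a(\hat N-xN_*)-\alpha N_*(1-x).$$
For $N_*/4\le k\le3N_*/4$,
$$\sqrt n\,k^je^{-\alpha k}\ge4^{-j}e^{\alpha(N_*-k)}\ge cn^{1/8}.$$
By (21) and regular decay, every block of $L$ consecutive lags in this range contains a $k$ with $\sqrt n|g_k|\ge ce^{\alpha(N_*-k)}$. The value $b(k/N_*)$ changes by a bounded amount from one lag to the next. Hence (7) gives
$$Q(\hat\eta)\ge cN_*\int_{1/4}^{3/4}e^{-2b(x)}\,dx .$$
Moreover,
$$\hat a\hat N^2\ge2\hat a\hat NN_*-\hat aN_*^2=\alpha N_*^2+2N_*b(1/2).$$

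Insert both bounds in (19) and divide by $N_*$. With slope $b'=(\alpha-\hat a)N_*$, we obtain
$$c\,e^{-2b(1/2)}\,\frac{\sinh(b'/2)}{b'}+2b(1/2)\le O_p(1).$$
The fraction is at least $1/2$, so $b(1/2)=O_p(1)$. The same inequality then gives $b'=O_p(1)$. Thus $\hat a\to\alpha$ in probability, and $\hat N-N_*=b(1)/\hat a=O_p(1)$. Consequently, uniformly in $k$,
$$\sqrt n\,|f_k|\le O_p(1)\,(k/\hat N)^je^{\alpha(\hat N-k)},$$
and (14) follows. ∎

## V. PREFILTERING AND INPUT DESIGN

In this section the experiment is in open loop and $W=I$. We also assume that the $2m$ components of $\nabla h_{\theta(f)}$ are linearly independent. They then span the space $\mathcal T$ of sequences whose transfer function is $A^{-2}$ times a polynomial of degree at most $2m$ that vanishes at zero. Equivalently,
$$\mathcal T=\ker\chi(B),\qquad \chi(z)=\prod_{i=1}^m(z-\rho_i)^2,$$
where the $\rho_i$ are the poles of the nominal model.

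### A. Comparison with prefiltering

Output error fitting with a stable prefilter $L$ has as its limit the minimizer $\theta_L(f)$ of $\int|F-H_\theta|^2|L|^2d\mu$. Let $2\Gamma_L$ be the Hessian there. The measurement noise contributes the asymptotic covariance
$$\Sigma_L=\sigma^2\,\Gamma_L^{-1}\Big(\int\nabla H\,\nabla H^*\,|L|^4\,d\mu\Big)\Gamma_L^{-1},$$
with $\nabla H$ evaluated at $\theta_L(f)$ [4, Chs. 8–9]. A random input can add to it [22]. The next result concerns these matrices, so the sample size tends to infinity before the prefilter is varied.

**Theorem 13:** Let $L_j$ be stable prefilters, possibly all equal. Suppose that, for every sufficiently small FIR $p$, the minimizers $\theta_{L_j}(f+p)$ are well defined and converge to $\theta(f+p)$.

(i) If $\int1/\Phi=\infty$, then $\operatorname{tr}\Sigma_{L_j}\to\infty$.

(ii) If $\int1/\Phi<\infty$ and $\Phi$ is not a.e. constant, then $\liminf_j\operatorname{tr}\Sigma_{L_j}>\sigma^2\operatorname{tr}V$.

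*Proof:* Rescaling $L_j$ changes nothing, so let $\nu_j=|L_j|^2\mu$ be probability measures. Let $\nu$ be a weak limit point.

Take $p$ with transfer function $tz^k\chi(z)$, where $k\ge1$ and $t\neq0$ is small. It is orthogonal to $\mathcal T$ in $\ell^2$. Thus $\theta(f)$ remains stationary for $J(\cdot,f+p)$, and local uniqueness gives $\theta(f+p)=\theta(f)$. Pass to the limit in the stationarity conditions for $\theta_{L_j}(f+p)$ and $\theta_{L_j}(f)$, and subtract. This gives
$$\int z^k\chi\,\bar X\,d\nu=0\quad\text{for every transfer function $X$ in }\mathcal T .$$
For $X=z^{2m}/A^2$ we have $\bar X=1/\chi$ on the circle. So $\int z^kd\nu=0$ for all $k\ge1$. Therefore $\nu_j$ converges weakly to $d\omega/2\pi$, and $\Gamma_{L_j}\to\Gamma$.

Fix $x\in\mathbb R^{2m}$. The functions $X_j=x^{\mathsf T}\Gamma_{L_j}^{-1}\nabla H_{\theta_{L_j}(f)}$ converge uniformly to $X=x^{\mathsf T}\Gamma^{-1}\nabla H_{\theta(f)}$. For any real continuous $s$ we have $|L_j|^4\ge2s|L_j|^2-s^2$. Hence
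$$\liminf_j\sigma^{-2}x^{\mathsf T}\Sigma_{L_j}x\ge2\int s|X|^2-\int s^2|X|^2d\mu .$$
By density in $L^2(d\mu+d\omega)$, this extends to bounded Borel $s$. Take $s=0$ on a Lebesgue-null carrier of $\mu_s$ and $s=\min(1/\Phi,t)$ elsewhere. Letting $t\to\infty$ gives
$$\liminf_jx^{\mathsf T}\Sigma_{L_j}x\ge\sigma^2\int|X|^2/\Phi . \tag{22}$$
Choosing $x$ so that $X=z/A^2$ proves (i).

In case (ii), (S) holds and $1/D\in H^2$. The function $X/\bar D$ has Fourier coefficients $\sum_j\pi_jX_{k+j}$ for $k\in\mathbb Z$. The integral in (22) is the sum of their squares. By (4), $x^{\mathsf T}Vx$ is the same sum restricted to $k\ge1$. Equality for $X=z/A^2$ would imply $1/\bar D\in H^2$, so $D$ would be constant. The difference of the two quadratic forms is therefore positive semidefinite and nonzero. ∎

### B. The optimal input

**Proposition 14:** Let $V_1$ be the matrix $V$ for unit white noise. Under (S),
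$$\det V=\det V_1\cdot\exp\Big(-2\sum_{i=1}^m\int\mathcal P_{\rho_i}\log\Phi\Big).$$
Among spectra of total power at most one, $\det V$ is minimized exactly when $\mu_s=0$ and $\Phi$ equals
$$\Phi_*(\omega)=\frac1m\sum_{i=1}^m\frac{1-|\rho_i|^2}{|e^{i\omega}-\rho_i|^2}.$$

*Proof:* The components of the gradient form a basis of $\mathcal T$. By (4), $V$ is the Gram matrix of their images under $(1/D)(B)$. The restriction of $B$ to $\mathcal T$ has characteristic polynomial $\chi$. Hence $\det V=\det V_1\prod_i|D(\rho_i)|^{-4}$, which is the stated formula.

Jensen's inequality gives $\int\Phi_*\log(\Phi/\Phi_*)\le\log\int\Phi\le0$. Equality holds throughout only if $\Phi=\Phi_*$, which forces $\mu_s=0$. Spectra that violate (S) have an infinite bound by Theorem 3. ∎

The optimal spectrum depends on the system only through the nominal poles, however large the unmodeled part is.

## VI. EXAMPLES

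### A. An input with a spectral zero

Let $u$ be unit Gaussian white noise filtered by $1+cz$, with $0\le c\le1$. Take $W=I$ and a first-order nominal model with pole $\rho$, as in Section V. One linear combination of its two parameters has gradient $\Lambda_k=\rho^{k-1}$. Formulas (4) and (22) give
$$V(\Lambda)=\frac1{(1-\rho^2)(1+c\rho)^2},\qquad \frac{\text{variance with prefiltering}}{\text{variance with projection}}\ge\frac{1-c^2\rho^2}{1-c^2}.$$
For $c=1$, projection is efficient with finite variance, while the prefiltering variance is unbounded. Up to scale, this is also the spectrum of a random binary signal held for two samples.

### B. Inputs that violate Szegő's condition

Steps, periodic signals and band-limited noise all violate (S), so Theorem 4(ii) and (iii) apply to them. Next consider a Gaussian input with $\Phi(\omega)=\exp(-|\omega|^{-s})$ on $[-\pi,\pi]$, where $s>0$. Its spectrum is positive except at one frequency, and it is persistently exciting of every order. By Corollary 8, it allows local $\sqrt n$-estimation of the nominal model exactly when $s<1$.

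### C. A weight supported on a band

The second experiment of [1] uses a frequency weight equal to the indicator of a band. The gradient need not fade for such a weight. If $\Phi$ is bounded below on the band, however, the Cauchy–Schwarz inequality gives finite $V$. Under (S) and Assumption 2, Theorem 7(a) and (b) then apply to both the nominal model and its squared bias error.

## VII. CONCLUSIONS

In the setting of Section II, Szegő's condition is exactly what an input needs for a nominal model of an exponentially stable system to be locally $\sqrt n$-estimable. Under that condition, the procedure of [1], in the form of Section II-C, is efficient and calibrated in the three cases of Theorem 7. This holds for the nominal model and for its squared bias error. For the unweighted criterion in open loop, prefiltering needs a stronger condition and loses accuracy whenever the spectral density is not constant.

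The results are asymptotic, and efficiency is measured against systems of unrestricted order. We have not proved that tuning works for every exponentially stable system under every input satisfying (S): case (b) restricts the system and case (c) restricts the input. Continuous time and colored output noise are not treated.
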